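# A SHORT PROOF OF ASYMPTOTIC NORMALITY IN THE NONPARAMETRIC COVARIANCE MODEL

Claude

*Autonomous unpublished manuscript*

*Abstract:* Yin, Geng, Li and Wang (2010) stated a central limit theorem for a kernel estimator of a conditional covariance matrix built from estimated residuals. We give a short, self-contained proof under their conditions, at interior points and for kernels with a finite second moment. The whole effect of estimating the mean is controlled by the expectation of one bounded function of the design, so that no uniform convergence rate or U-statistic limit theory is needed. The proof covers every positive value of their moment exponent $\delta$. At $\delta=0$, which their conditions also allow, we show that the conclusion holds at almost every interior point but can fail at a given one.

*Key words and phrases:* Asymptotic normality, conditional covariance, kernel regression, oracle property, residuals.

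## 1. Introduction

A conditional variance is usually estimated by fitting the mean and then smoothing the squared residuals. When the mean is smooth enough, the first step costs nothing asymptotically (Hall and Carroll (1989), Ruppert, Wand, Holst and Hössjer (1997), and Fan and Yao (1998)). Yin, Geng, Li and Wang (2010) carried this over to covariance matrices. Their main result, Theorem 1 of that paper, gives the limiting normal law of each entry of a Nadaraya-Watson estimator. With a known mean, such a result is classical (Schuster (1972)). The difficulty is that every residual depends on the whole sample, through a ratio with a random denominator.

Existing arguments treat this difficulty in two stages. The squared error of the fitted mean is bounded by a uniform convergence theorem, and its product with the noise is then analyzed separately. Fan and Yao (1998) did the latter with U-statistics; see also Martins-Filho and Yao (2006). The argument closest to ours is that of Lian (2008), who split the product into three sums and computed their variances given the design. He obtained rates of convergence, and he too relied on uniform convergence, for a compactly supported kernel. Fan and Yao (1998) and Lian (2008) allow dependent data, whereas Yin et al. (2010) and the present article concern a random sample. The proof of Yin et al. (2010) is in a separate Technical Appendix, which we have not been able to consult and do not use.

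Here both stages are replaced by one estimate. To each observation we attach a number $\rho_i$, the squared conditional bias of its fitted value plus the largest weight used in that fit. Given the design, every remainder term is controlled by the kernel average of the $\rho_i$. By exchangeability, the expectation of this average involves only $\rho_1$, so the denominator has to be examined at just one point. Since $\rho_1$ is bounded, a small denominator and the tails of the kernel are both harmless. This removes the uniform convergence theorem, with the truncation, covering and exponential bounds that underlie it, as well as any expansion of the ratio. What remains is Taylor's formula, two second-moment calculations, and Lyapunov's theorem.

The individual tools are familiar. Conditioning on the design for a linear smoother goes back at least to Ruppert et al. (1997), and the orthogonality used in Lemma 1 is the simplest instance of that underlying Hoeffding (1948). Chen, Syrgkanis and Austern (2022) also replaced uniform control by mean-square control, for root-$n$ problems and by a different, stability-based argument. Our contribution is the reduction to $\rho_1$, together with the treatment of $\delta=0$.

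Section 2 gives the estimator, the conditions and the results. Section 3 contains a counterexample for $\delta=0$, and Section 4 a brief discussion. The proofs are in the Appendix; Parts A and B form the complete proof of the main theorem.

## 2. Nonparametric Covariance Model

### 2.1. The model and estimator

Let $(X_i,U_i)$, $i=1,\ldots,n$, be independent copies of $(X,U)\in\mathbb R^p\times\mathbb R$. Given $U=t$, the vector $X$ has mean $\{m_j(t)\}$ and covariance matrix $\{\sigma_{j_1j_2}(t)\}$. Write $e_{ij}=X_{ij}-m_j(U_i)$ for the errors. For a kernel $K$, put $K_h(s)=h^{-1}K(s/h)$. With nonrandom bandwidths $h_{1j}$ and $h$, the estimators are

$$
\hat m_j(t)=\frac{\sum_k K_{h_{1j}}(U_k-t)X_{kj}}{\sum_k K_{h_{1j}}(U_k-t)}, \tag{2.1}
$$

$$
\hat\sigma_{j_1j_2}(u)=\frac{\sum_i K_h(U_i-u)\{X_{ij_1}-\hat m_{j_1}(U_i)\}\{X_{ij_2}-\hat m_{j_2}(U_i)\}}{\sum_i K_h(U_i-u)}, \tag{2.2}
$$

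where $0/0=0$. The *oracle* estimator $\tilde\sigma_{j_1j_2}(u)$ is (2.2) with $m_j$ in place of $\hat m_j$.

### 2.2. Theoretical properties

The following are the conditions of Yin et al. (2010). Smoothness is understood on the support of $U$.

**Regularity conditions**

(C1) (Design) The support of $U$ is compact. On it, the density $f$ of $U$ is $C^2$ and has a positive lower bound.

(C2) (Moments) Each pair $(j_1,j_2)$ has an exponent $\delta\in[0,1)$ for which $\sup_t E(|X_{j_1}X_{j_2}|^{2+\delta}\mid U=t)$ is finite.

(C3) (Mean) Each $m_j$ is $C^2$.

(C4) (Higher moments) For every product of at most four coordinates of $X$, repetitions allowed, the conditional expectation given $U=t$ is $C^2$ in $t$.

(C5) (Bandwidth) $nh^5\to c\in(0,\infty)$.

(C6) (Kernel) $K$ is a bounded, symmetric, Lipschitz probability density, and $\int K^{2+\delta}(v)v^k\,dv$ is finite for $k=0,1,2$.

Let $\mu_2=\int v^2K(v)\,dv$, $\nu_0=\int K^2(v)\,dv$, and $\omega_{j_1j_2}(t)=\mathrm{Var}(e_{1j_1}e_{1j_2}\mid U_1=t)$. Dots denote derivatives. Two requirements are implicit in the bias formula of Yin et al. (2010), and we impose them throughout: $\mu_2<\infty$, and $u$ is an interior point of the support. At an endpoint the bias is in general of order $h$ (Fan and Gijbels (1996)).

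Their theorem takes $h_{1j}=h$. We need only

$$
h_{1j}^4+(nh_{1j})^{-1}=o(h^2),\qquad j=1,\ldots,p, \tag{2.3}
$$

which holds for $h_{1j}=h$ because (C5) gives $(nh)^{-1}\asymp h^4$.

**Theorem 1.** *Assume* (C1)–(C6), (2.3) *and $\mu_2<\infty$, with $\delta>0$ for the pair $(j_1,j_2)$. At every interior point $u$,*

$$
\sqrt{nh}\,\big\{\hat\sigma_{j_1j_2}(u)-\sigma_{j_1j_2}(u)-\theta_n\big\}\to N\Big(0,\frac{\nu_0\,\omega_{j_1j_2}(u)}{f(u)}\Big) \tag{2.4}
$$

*in distribution, where*

$$
\theta_n=\frac{h^2\mu_2}{2}\Big\{\ddot\sigma_{j_1j_2}(u)+2\dot\sigma_{j_1j_2}(u)\frac{\dot f(u)}{f(u)}\Big\}.
$$

This is the theorem of Yin et al. (2010) for $\delta>0$. Its substance is the following oracle property, which is valid also for $\delta=0$.

**Theorem 2.** *Assume* (C1)–(C6), (2.3) *and $\mu_2<\infty$. At every interior point $u$,*

$$
\hat\sigma_{j_1j_2}(u)-\tilde\sigma_{j_1j_2}(u)=o_p\{(nh)^{-1/2}\}.
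$$

Both theorems are proved in Appendix B. The restriction $\delta>0$ in Theorem 1 is the one place where our statement is narrower than the published one, and it cannot simply be dropped: Section 3 shows that the published statement is false for $\delta=0$. The next result, proved in Appendix C, shows that the failure is confined to a null set.

**Theorem 3.** *Assume* (C1)–(C6), (2.3) *and $\mu_2<\infty$, with $\delta=0$ allowed. Then* (2.4) *holds at Lebesgue almost every interior point $u$.*

**Remark 1.** The proofs do not use the Lipschitz property of $K$, and they need neither compact support of $K$ nor $K(0)>0$. The proof of Theorem 2 does not use (C4), and it uses (C2) only to bound the conditional means and variances.

### 2.3. The bandwidths

Under (C5), condition (2.3) reads $n^{-3/5}\ll h_{1j}\ll n^{-1/10}$. It thus covers separate mean bandwidths of exact order $n^{-1/5}$, the extension that Yin et al. (2010) mention after their theorem. Some lower bound on $h_{1j}$ is needed. If $K$ has compact support, $K(0)>0$ and $n^2h_{1j}\to0$, then all residuals of the $j$th coordinate vanish with probability tending to one.

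## 3. An Example

Take $p=1$, $u=0$, $U$ uniform on $[-1/2,1/2]$, $h_{11}=h=n^{-1/5}$, and $K(v)=\tfrac34(1-v^2)_+$. Set $\pi(t)=t^6$ for $t\ne0$ and $\pi(0)=1/2$. Given $U=t$, let $B$ be Bernoulli with mean $\pi(t)$, let $\kappa$ be an independent symmetric sign, and put

$$
\varepsilon=\frac{B-\pi(t)}{\sqrt{\pi(t)\{1-\pi(t)\}}},\qquad X=\kappa\sqrt{1+\varepsilon}.
$$

This is well defined, since $\pi(t)\le1/2$ implies $\varepsilon\ge-1$. The first four conditional moments of $X$ are $0,1,0,2$ for every $t$. Hence (C1)–(C6) hold with $\delta=0$, and $f=\sigma_{11}=\omega_{11}=1$, $\theta_n=0$. The limit in (2.4) would be $N(0,3/5)$.

However, $E(|\varepsilon|\mid U=t)=2[\pi(t)\{1-\pi(t)\}]^{1/2}\le2|t|^3$ for $t\neq0$, so that

$$
E\Big|\frac1n\sum_iK_h(U_i)(X_i^2-1)\Big|\le2h^3.
$$

As $n^{-1}\sum_iK_h(U_i)\to1$ in probability, we get $\tilde\sigma_{11}(0)-1=O_p(h^3)=o_p\{(nh)^{-1/2}\}$. By Theorem 2, $\sqrt{nh}\{\hat\sigma_{11}(0)-1\}\to0$ in probability, and (2.4) fails.

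## 4. Concluding Remarks

Estimating the mean and establishing normality call for different assumptions. Bounded conditional variances suffice for the first, while the extra moment is needed only in the central limit theorem for the oracle.

The argument also shows where the form of the smoother matters. Lemma 1 uses only that the weights are nonnegative functions of the design whose sum is at most one. Local linear weights can be negative and unbounded, so they would need a further argument. Dependent data and data-driven bandwidths are likewise not covered here.

## Appendix

Extend all functions of $t$ by zero outside the support. By (C1), $f$ is bounded. By (C2) with $j_1=j_2$, the conditional fourth moments are bounded, and hence so are $m_j$, $\sigma_{j_1j_2}$ and $\omega_{j_1j_2}$. By (C4), the last two are $C^2$ near $u$, being polynomials in conditional moments. Choose $\eta>0$ with $[u-2\eta,u+2\eta]$ in the interior of the support, and let $J=[u-\eta,u+\eta]$. Constants $C$ do not depend on $n$, the bandwidths, or $t$.

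### A. Two lemmas

Let $\phi$ be bounded on $\mathbb R$ and $C^2$ on $[u-2\eta,u+2\eta]$. Then $|\phi(t+s)-\phi(t)-s\dot\phi(t)|\le Cs^2$ for all $t\in J$ and $s\in\mathbb R$, by Taylor's formula when $|s|\le\eta$ and by boundedness otherwise. Since $K$ is symmetric and $\mu_2<\infty$,

$$
\Big|\int K(v)\phi(t+bv)\,dv-\phi(t)\Big|\le Cb^2,\qquad t\in J,\ b>0, \tag{A.1}
$$

and, by dominated convergence,

$$
\int K(v)\phi(u+hv)\,dv=\phi(u)+\tfrac12h^2\mu_2\ddot\phi(u)+o(h^2). \tag{A.2}
$$

Put $a_i=n^{-1}K_h(U_i-u)$ and $\hat f=\sum_ia_i$, and note that $0\le a_i\le C/(nh)$. The mean of $\hat f$ tends to $f(u)$ by (A.1), and its variance is $O\{(nh)^{-1}\}$. So $\hat f\to f(u)$ in probability.

Now fix a coordinate $j$, write $m=m_j$ and $b=h_{1j}$, and define

$$
W_{ik}=\frac{K_b(U_k-U_i)}{\sum_rK_b(U_r-U_i)},\qquad \beta_i=\sum_kW_{ik}m(U_k)-m(U_i),\qquad \rho_i=\beta_i^2+\max_kW_{ik}.
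$$

The error of the $i$th fitted value is

$$
d_{ij}=\hat m_j(U_i)-m_j(U_i)=\beta_i+\sum_kW_{ik}e_{kj}.
$$

Because $W_{ik}\ge0$ and $\sum_kW_{ik}\le1$, we have

$$
\rho_i\le C,\qquad W_{ii}\le\rho_i,\qquad \beta_i^2+\sum_kW_{ik}^2\le\rho_i. \tag{A.3}
$$

Finally, let $R=E\sum_ia_i\rho_i$.

**Lemma 1.** *For every coordinate $l$,*

$$
E\sum_ia_id_{ij}^2\le CR,\qquad E\Big|\sum_ia_ie_{il}d_{ij}\Big|\le C\{R+(nh)^{-1}\}.
$$

**Proof.** Let $E_U$ denote expectation given $U_1,\ldots,U_n$. Under it, the error vectors are independent and centered, with bounded variances. Thus $E_Ud_{ij}^2\le C\rho_i$ by (A.3), which gives the first bound.

The second sum equals $\sum_ia_iW_{ii}e_{il}e_{ij}+Q$, where

$$
Q=\sum_ia_i\beta_ie_{il}+\sum_{i<k}\big(a_iW_{ik}e_{il}e_{kj}+a_kW_{ki}e_{kl}e_{ij}\big).
$$

The diagonal part has absolute expectation at most $CR$, by (A.3). The summands of $Q$ are indexed by distinct sets $\{i\}$ and $\{i,k\}$. They are orthogonal under $E_U$: for any two of them, some index belongs to just one, and integrating out the error vector with that index gives zero. Therefore

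$$
E_UQ^2\le C\sum_ia_i^2\Big(\beta_i^2+\sum_kW_{ik}^2\Big)\le\frac{C}{nh}\sum_ia_i\rho_i,
$$

and $E|Q|\le C\{R/(nh)\}^{1/2}\le C\{R+(nh)^{-1}\}$. $\square$

**Lemma 2.** *$R=o(h^2)$.*

**Proof.** By (2.3), we may assume $b\le1\le nb$. Condition on $U_1=t\in J$. For $g=1$ and $g=m$, put

$$
T_g=\frac1n\sum_kK_b(U_k-t)g(U_k),\qquad \Delta_g=T_g-g(t)f(t).
$$

The term $k=1$ contributes $O\{(nb)^{-1}\}$ to $T_g$. The other variables $K_b(U_k-t)g(U_k)$ are independent, with variance at most $C/b$ and, by (A.1), mean $g(t)f(t)+O(b^2)$. Hence $E(\Delta_g^2\mid U_1=t)\le C\{b^4+(nb)^{-1}\}$.

We claim that

$$
\rho_1\le C\{\Delta_1^2+\Delta_m^2+(nb)^{-1}\}.
$$

If $T_1\ge f(t)/2$, this follows from $\beta_1=\{\Delta_m-m(t)\Delta_1\}/T_1$ and $W_{1k}\le C/(nbT_1)$. Otherwise $\Delta_1^2>f(t)^2/4$, and it follows from $\rho_1\le C$. In both cases we have used the lower bound on $f$.

So $E(\rho_1\mid U_1=t)\le C\{b^4+(nb)^{-1}\}$ for $t\in J$. For $t\notin J$ we use $\rho_1\le C$. By exchangeability,

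$$
R=E\{K_h(U_1-u)\rho_1\}\le C\{b^4+(nb)^{-1}\}+C\int_{|v|>\eta/h}K(v)\,dv.
$$

The first term is $o(h^2)$ by (2.3). The integral is at most $(h/\eta)^2\int_{|v|>\eta/h}v^2K(v)\,dv=o(h^2)$. $\square$

### B. Proofs of Theorems 2 and 1

We drop the subscripts $j_1j_2$ from $\sigma$, $\hat\sigma$, $\tilde\sigma$ and $\omega$.

**Proof of Theorem 2.** The residuals are $e_{ij}-d_{ij}$, so

$$
\hat f\,\{\hat\sigma(u)-\tilde\sigma(u)\}=\sum_ia_i\big(d_{ij_1}d_{ij_2}-e_{ij_1}d_{ij_2}-e_{ij_2}d_{ij_1}\big).
$$

Use $2|d_{ij_1}d_{ij_2}|\le d_{ij_1}^2+d_{ij_2}^2$ and apply Lemmas 1 and 2 with $j=j_1$ and $j=j_2$. The right side has absolute expectation $o(h^2)+O\{(nh)^{-1}\}$, which is $o\{(nh)^{-1/2}\}$ by (C5). Since $\hat f\to f(u)>0$ in probability, the result follows. $\square$

**Proof of Theorem 1.** By Theorem 2, it suffices to treat $\tilde\sigma(u)$. With $Z_i=e_{ij_1}e_{ij_2}$,

$$
\sqrt{nh}\,\hat f\,\{\tilde\sigma(u)-\sigma(u)\}=\sum_i\xi_i,\qquad \xi_i=\frac{1}{\sqrt{nh}}K\Big(\frac{U_i-u}{h}\Big)\{Z_i-\sigma(u)\},
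$$

and the $\xi_i$ are independent and identically distributed. By (C5), $\sqrt{nh}\,\theta_n$ has a finite limit $\theta$. Applying (A.2) to $\phi=\{\sigma-\sigma(u)\}f$ gives

$$
nE\xi_1=\sqrt{nh}\,\{f(u)\theta_n+o(h^2)\}\to f(u)\theta. \tag{B.1}
$$

By dominated convergence,

$$
nE\xi_1^2=\int K^2(v)\big[\omega(u+hv)+\{\sigma(u+hv)-\sigma(u)\}^2\big]f(u+hv)\,dv\to\nu_0\omega(u)f(u). \tag{B.2}
$$

By (B.1), $n\,\mathrm{Var}(\xi_1)$ has the same limit.

Next, $Z_1$ differs from $X_{1j_1}X_{1j_2}$ by an affine function of $X_1$ with bounded coefficients, and $2+\delta<4$. So (C2) bounds $E(|Z_1|^{2+\delta}\mid U_1=t)$, and

$$
nE|\xi_1-E\xi_1|^{2+\delta}\le CnE|\xi_1|^{2+\delta}\le C(nh)^{-\delta/2}\to0. \tag{B.3}
$$

Lyapunov's central limit theorem, or Chebyshev's inequality if $\omega(u)=0$, now gives $\sum_i\xi_i\to N\{f(u)\theta,\ \nu_0\omega(u)f(u)\}$ in distribution. Dividing by $\hat f$ and subtracting $\sqrt{nh}\,\theta_n$ yields (2.4). $\square$

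### C. Proof of Theorem 3

Positivity of $\delta$ was used only in (B.3). It is therefore enough to verify Lindeberg's condition in its place, at almost every interior $u$. For $M=1,2,\ldots$, let

$$
\tau_M(t)=f(t)\,E\{Z_1^2\,1(|Z_1|>M)\mid U_1=t\}.
$$

These functions are bounded, and $\tau_M(t)\to0$ for each $t$ as $M\to\infty$. By Lebesgue's differentiation theorem, almost every $u$ is a Lebesgue point of all of them. At such a point,

$$
\int K^2(v)\tau_M(u+hv)\,dv\to\nu_0\tau_M(u).
$$

Indeed, the Lebesgue property and the boundedness of $K$ handle the range $|v|\le A$, and the rest of the integral is at most $C\int_{|v|>A}K^2(v)\,dv$, which is small for large $A$.

Fix $\gamma>0$ and $M\ge|\sigma(u)|$. For large $n$, the event $|\xi_1|>\gamma$ forces $|Z_1|>M$, and then $\{Z_1-\sigma(u)\}^2\le4Z_1^2$. Hence

$$
\limsup_n\ nE\{\xi_1^2\,1(|\xi_1|>\gamma)\}\le4\nu_0\tau_M(u),
$$

and the right side tends to zero as $M\to\infty$. Finally, $E\xi_1=O(n^{-1})$ by (B.1), so for large $n$,

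$$
nE\{(\xi_1-E\xi_1)^2\,1(|\xi_1-E\xi_1|>2\gamma)\}\le2nE\{\xi_1^2\,1(|\xi_1|>\gamma)\}+2n(E\xi_1)^2\to0.
$$

This is Lindeberg's condition. $\square$

## References

Chen, Q., Syrgkanis, V. and Austern, M. (2022). Debiased machine learning without sample-splitting for stable estimators. arXiv:2206.01825.

Fan, J. and Gijbels, I. (1996). *Local Polynomial Modelling and Its Applications.* Chapman and Hall, London.

Fan, J. and Yao, Q. (1998). Efficient estimation of conditional variance functions in stochastic regression. *Biometrika* **85**, 645-660.

Hall, P. and Carroll, R. J. (1989). Variance function estimation in regression: the effect of estimating the mean. *J. Roy. Statist. Soc. Ser. B* **51**, 3-14.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* **19**, 293-325.

Lian, H. (2008). Nonparametric estimation of variance function for functional data. arXiv:0812.2628.

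Martins-Filho, C. and Yao, F. (2006). A note on the use of V and U statistics in nonparametric models of regression. *Ann. Inst. Statist. Math.* **58**, 389-406.

Ruppert, D., Wand, M. P., Holst, U. and Hössjer, O. (1997). Local polynomial variance-function estimation. *Technometrics* **39**, 262-273.

Schuster, E. F. (1972). Joint asymptotic distribution of the estimated regression function at a finite number of distinct points. *Ann. Math. Statist.* **43**, 84-88.

Yin, J., Geng, Z., Li, R. and Wang, H. (2010). Nonparametric covariance model. *Statist. Sinica* **20**, 469-479.
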